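\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{When Can the Angles in Minimum Angle Outlier Identification Be Treated as Independent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Minimum angle methods for robust PCA give each of $N$ points in $\mathbb{R}^n$ a score, its smallest acute angle to the other points. The angles are not mutually independent, which has obstructed the analysis of these methods. We ask whether this dependence can be seen in the scores at all. We find the asymptotic total variation distance between the whole score vector and the one produced by independent angles. For uniform points it tends to $0$ if and only if $n-C_1\log N+C_2\log\log N\to+\infty$, with explicit constants $C_1\approx12.36$ and $C_2\approx26.26$. This is far below the dimension $\log^3N$ up to which sparse random geometric graphs retain their geometry. Inliers cause a second transition. If a constant fraction of the points lie in a subspace whose dimension $r$ is at least a power of $N$, the outlier scores behave as under independence if and only if $1/r-1/n=o(1/(\sqrt N\log^2N))$. We obtain the distance in closed form in both critical windows.
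\end{abstract}

\section{Introduction}
In the column outlier model of robust PCA, some data points lie in an unknown subspace and the others must be removed before that subspace is estimated. Several fast methods do this from pairwise angles alone \cite{cop,tsc,roma,roma2}. The algorithm ROMA of Menon and Kalyani \cite{roma} scores every point by its smallest acute angle to another point, sorts the scores, and cuts the list at a threshold computed without knowledge of the subspace.

All that such a method sees is the score vector, so its performance is determined by the joint law of the scores. Menon and Kalyani twice identify the same obstacle to studying this law: angles between random points are pairwise independent but not mutually independent. They work around it with union bounds, and by comparing the outliers with a virtual data set in which every point is uniform. In this paper we determine when the obstacle is real.

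\subsection{Related work}
The smallest of all the angles among uniform points has a known limit law, in fixed and in growing dimension \cite{cj,cfj}. Zhang \cite{zhang} studies the score of a single random point and uses extreme inner products to detect low rank. These results, like the guarantees in \cite{tsc,roma,roma2}, concern one score or an extreme score.

A second line of work shows that local nearest neighbour statistics approach those of a model with independent distances as the dimension grows \cite{nrt,schilling,tkm}, in one case with a sharp rate \cite{yao}. In particular, the formula for the probability of mutual nearest neighbours in terms of the volume of a lens is classical \cite{cox,schilling}, and we use it below. Such results describe the neighbourhood of a typical point. They do not control events that involve all $N$ scores.

The closest work compares entire random structures in total variation. The full Gram matrix looks like a matrix with independent entries only when $n\gg N^3$ \cite{bder,jl}, and critical windows on this scale are computed in \cite{rr,mw}. Geometric graphs of constant average degree can be told from independent-edge graphs when $n\ll\log^3N$ \cite{bder}, and cannot when $n\gg\log^{36}N$ \cite{lmsy}. The threshold for polynomially growing degrees was found recently \cite{du}. Our first threshold lies where the graph is still easy to recognize as geometric, so it cannot be reached by comparing graphs. We know of no earlier total variation threshold for nearest neighbour distances.

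\subsection{Motivation and proposed approach}
If the scores are close in total variation to those of independent angles, then every rule based on them can be analysed and calibrated as if the angles were independent. This covers fixed thresholds, data dependent thresholds and searches for a gap in the sorted list. Our contributions are:
\begin{itemize}
\item[i] We show that the sorted outlier scores are asymptotically those of an explicit Markov chain, independent of the inlier data (Theorem \ref{tmarkov}). For uniform points this holds whenever $n\ge\eta\log N$, for any fixed $\eta>0$.
\item[ii] For uniform points we find the distance to the independent model for every sequence $n\geq2$. This locates the transition to within $O(1)$ dimensions (Theorem \ref{tuniform}).
\item[iii] We find the distance in the presence of inliers (Theorem \ref{tmixed}). This shows when the virtual data set of \cite{roma} describes the outlier scores jointly.
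\end{itemize}
We reveal the scores in increasing order and compare jump rates. Bounding total variation through jump rates is an idea from \cite{kls}, and we prove the variant that we need. Deleting a point and conditioning on the positions of the others is familiar from \cite{lmsy}. The main new step is a cancellation (Lemma \ref{lvar}): the true rates and the independent rates have the same fluctuations to leading order, so only their means matter.

\section{Problem setup and notations}
Let $\mu$ be the uniform law on $\mathbb{S}^{n-1}$. For an $r$ dimensional subspace $\cU$, let $\mu_\cU$ be the uniform law on $\cU\cap\mathbb{S}^{n-1}$.

\begin{Assumption}
The points $x_1,\dots,x_N$ are independent. There are $N_\cO=\gamma N$ outliers with law $\mu$, indexed by $\cO$, and $N_\cI=N-N_\cO$ inliers with law $\mu_\cU$, indexed by $\cI$ and collected in $\X_\cI$.
\end{Assumption}
This is the model of \cite{roma} conditioned on the subspace, which by rotation invariance changes nothing. We let $N\to\infty$, fix $\eta>0$, and refer to two cases.
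\begin{itemize}
\item Case A: $\gamma=1$ and $n\ge\eta\log N$.
\item Case B: $\gamma$ tends to a limit in $(0,1)$ and $N^\eta\le r\le n$.
\end{itemize}

\begin{definition}
The acute angle is $\phi(x,y)=\cos^{-1}|x^Ty|$. The score of point $i$ is $q_i=\min_{j\ne i}\phi(x_i,x_j)$. We write $\q=(q_i)_{i\le N}$ and $\q_\cO=(q_i)_{i\in\cO}$.
\end{definition}
Let $F$ be the cdf of $\phi(x,y)$ when $x$ is fixed and $y\sim\mu$. We call $F(\phi)$ the \emph{level} of the angle $\phi$. Every angle involving an outlier has a uniform level.

\begin{definition}
In the independent model, $\phi^*_{ij}=\phi^*_{ji}$, $i<j$, are independent with cdf $F$, and $q_i^*=\min_{j\neq i}\phi^*_{ij}$.
\end{definition}

\begin{definition}
For a level $v\in(0,1)$ put $t=F^{-1}(v)$, $c=c(v)=\cos t$ and $s=Nv$. The ball $B(x)=\{y:\phi(x,y)\le t\}$ has $\mu$-measure $v$. Let $\omega(\phi)=\mu(B(x)\cap B(y))$ for two points at acute angle $\phi$. The lens ratio is $\tau(v)=\omega(t)/v$.
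\end{definition}

\textbf{Other notations}: $\tv$ is the total variation distance between laws, $\Phi$ is the standard normal cdf, and $\Psi(\sigma)=2\Phi(\sigma/2)-1$. Logarithms are natural. Put
\[
v_0=N^{-3},\qquad v_1=2N^{-1}\log N .
\]
Unless stated otherwise, estimates are uniform over $v\in[v_0,v_1]$. The constant $\delta>0$ may decrease from line to line, so $N^{-\delta}$ absorbs powers of $\log N$ and of $s$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability.

\section{The independent model and its features}
\subsection{Basic principle and description}
Encode the sorted outlier scores by the path
\[
M(v)=\#\{i\in\cO:F(q_i)>v\}.
\]
Almost surely its downward jumps have size $1$ or $2$. A jump of size $2$ is a \emph{tie}, that is, two outliers that are each other's nearest neighbours. Given $M$ and $\X_\cI$, the scores are assigned to $\cO$ in uniformly random order. The same holds in the independent model, so distances between score vectors equal distances between paths.

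In the independent model, given the path up to $v$, the levels of all angles at the surviving outliers are independent and uniform on $(v,1)$. The path $M^*$ is therefore a Markov chain, in which jumps of size $1$ and $2$ from state $M$ have rates
\begin{equation}\label{erates}
\lambda_1=\frac{M(N-M)}{1-v},\qquad \lambda_2=\frac{M(M-1)}{2(1-v)} .
\end{equation}
On the scale $-\log(1-v)$, the scores have a Marshall--Olkin law \cite{mo}.

Geometry alters these rates in two ways. First, the balls around two neighbouring points overlap, which makes ties more frequent by a relative amount of order $\tau(1/N)$. Second, an outlier with a slightly longer projection on $\cU$ tends to be closer to all the inliers at once. This changes the rates by a relative amount of order $(1/r-1/n)\log^2N$. With about $N$ jumps, either effect should become visible at size $N^{-1/2}$. We will prove that it does, and that nothing else is visible.

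\subsection{Feature: simplicity}
Algorithm 1 samples $\q^*_\cO$ exactly in $O(N)$ steps, by running the chain \eqref{erates}. It forms no data matrix, and the dimension enters only through $F$.

\begin{algorithm}[h]
\caption{Sampling the scores of the independent model}
\begin{algorithmic}[1]
\State $M\gets N_\cO$, $u\gets0$
\While{$M>0$}
\State Add to $u$ an exponential variable of rate $M(2N-M-1)/2$
\State $a\gets2$ with probability $(M-1)/(2N-M-1)$, otherwise $a\gets1$
\State Record $a$ copies of $F^{-1}(1-e^{-u})$ and set $M\gets M-a$
\EndWhile
\State Output the recorded values in uniformly random order
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis of the scores}
This section has three steps:
\begin{itemize}
\item[i] Replace the true path $M$ by a Markov chain with perturbed rates.
\item[ii] Evaluate the perturbation for uniform points.
\item[iii] Evaluate it in the presence of inliers.
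\end{itemize}

\subsection{A Markov law for the sorted scores}
Let $\pi_x$ and $\bar\pi_x$ be the laws of $y\sim\mu$ conditioned on $\phi(x,y)=t$ and on $\phi(x,y)>t$, respectively. Signs of points never matter. We may thus write $y\sim\pi_x$ as $cx+\sqrt{1-c^2}\,e$, with $e$ uniform on the unit sphere of $x^\perp$.

Delete one outlier, and let $\cK$ index the other $N-1$ points. Let $\cA_2=\cA_2(v)$ be the set of outliers $j\in\cK$ such that $B(x_j)$ contains no $x_l$ with $l\in\cK\setminus\{j\}$. Let $\cA_1=\cK\setminus\cA_2$. Define
\[
Y_j=\pi_{x_j}\{y:\ x_l\notin B(y)\text{ for all }l\in\cK\setminus\{j\}\},\qquad S_a=\sum_{j\in\cA_a}Y_j\quad(a=1,2).
\]
Define $\bar Y_j$ and $\bar S_a$ in the same way with $\bar\pi$. If $V$ is the $\mu$-measure of the complement of $\bigcup_{l\in\cK}B(x_l)$, then
\begin{equation}\label{ebar}
\bar Y_j=V/(1-v)\quad\text{for every }j\in\cK .
\end{equation}
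The sums $S_a$ will represent the true jump rates, and the sums $\bar S_a$ the rates \eqref{erates}. Put
\[
\vartheta_a(v)=\frac{\E S_a}{\E\bar S_a}-1\quad\text{for }v\in[v_0,v_1],
\]
and $\vartheta_a=0$ elsewhere. Let $M^\vartheta$ be the Markov chain started at $N_\cO$ with rates $(1+\vartheta_a)\lambda_a$, taken independent of the data.

\begin{lemma}\label{lcomp}
Suppose that the $\vartheta_a$ are bounded. Put $\tilde S_a=(1+\vartheta_a)\bar S_a$, $Z_a=S_a-\tilde S_a$ and
\[
\Delta=\sum_{a=1}^2\frac{N_\cO}{a}\int_0^{v_1}\E\min\Big\{\frac{Z_a^2}{\tilde S_a},|Z_a|\Big\}\,dv ,
\]
where the minimum is $|Z_a|$ if $\tilde S_a=0$. With paths restricted to $[0,v_1]$, we have $\tv((\X_\cI,M),(\X_\cI,M^\vartheta))\le19\sqrt\Delta$.
\end{lemma}
\begin{proof}See Appendix \ref{ajump}.\end{proof}

\begin{lemma}\label{lvar}
In Cases A and B, for $a=1,2$,
\[
\var\bar S_a=O(Ne^{-as}),\qquad \var(S_a-\bar S_a)=O(N^{1-\delta}e^{-as}).
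\]
\end{lemma}
\begin{proof}See Appendix \ref{amoments}.\end{proof}

\begin{lemma}\label{lmean}
In Cases A and B, $\vartheta_a=O(N^{-\delta})$ and
\[
\E\bar S_1\sim Ne^{-s}(1-\gamma e^{-s}),\qquad \E\bar S_2\sim\gamma Ne^{-2s}.
\]
(a) In Case A, $\vartheta_2=(1+o(1))s\tau(v)+O(s^2/N)$ and $\vartheta_1=-(1+o(1))\vartheta_2/(e^s-1)$.

\noindent(b) In Case B put $\chi=2(1/r-1/n)\log^2N$. Then $\vartheta_a=O((\chi+1/N)(1+s)^2)$, and for each fixed $s>0$,
\[
\vartheta_1=-\frac{(1-\gamma)^2s}{1-\gamma e^{-s}}\,\chi+o(\chi)+O(1/N),\qquad\vartheta_2=o(\chi)+O(1/N).
\]
\end{lemma}
\begin{proof}See Appendix \ref{amoments}.\end{proof}

\begin{theorem}\label{tmarkov}
In Cases A and B, $\tv((\X_\cI,M),(\X_\cI,M^\vartheta))\to0$.
\end{theorem}
\begin{proof}
Let $v\in[v_0,v_1]$. Then $\E Z_a=0$ and $Z_a=(S_a-\bar S_a)-\vartheta_a\bar S_a$. Lemmas \ref{lvar} and \ref{lmean} give $\E Z_a^2=O(N^{1-\delta}e^{-as})$. They also show that $\E\bar S_a$ is at least a constant times $Ne^{-as}\min(s,1)$.

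Use the first term of the minimum when $\bar S_a\ge\E\bar S_a/2$, and the second otherwise. By the Chebyshev and Cauchy--Schwarz inequalities,
\[
\E\min\Big\{\frac{Z_a^2}{\tilde S_a},|Z_a|\Big\}\le\frac{4\E Z_a^2+2\sqrt{\E Z_a^2\,\var\bar S_a}}{\E\bar S_a}=O\Big(\frac{N^{-\delta}}{\min(s,1)}\Big).
\]
Since $N\,dv=ds$ and $N^{-2}\le s\le2\log N$, these levels contribute $O(N^{-\delta}\log N)$ to $\Delta$. Levels below $v_0$ contribute $O(N^2v_0)$, because $|Z_a|\le N$ there. Hence $\Delta\to0$, and Lemma \ref{lcomp} proves the claim on $[0,v_1]$.

Finally, \eqref{ebar} and Lemma \ref{lmean} give $\E M(v_1)=N_\cO\E V(v_1)=O(1/N)$. So $M$, and therefore also $M^\vartheta$, has reached $0$ by level $v_1$ with probability tending to one.
\end{proof}

It remains to compare two Markov chains.

\begin{lemma}\label{llan}
Suppose that $\sup|\vartheta_a|\to0$ and that $\sqrt N|\vartheta_a(s/N)|=O(\rho(1+s)^2)$ for a positive sequence $\rho=\rho_N$. If $\rho\to0$, then $\tv(M^\vartheta,M^*)\to0$. If $\sqrt N\vartheta_a(s/N)/\rho\to\psi_a(s)$ for every $s>0$ and, with $\gamma$ replaced by its limit,
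\[
I=\int_0^\infty\Big[\psi_1^2\,\gamma e^{-s}(1-\gamma e^{-s})+\tfrac12\psi_2^2\,\gamma^2e^{-2s}\Big]ds>0,
\]
then $\tv(M^\vartheta,M^*)=\Psi(\rho\sqrt I)+o(1)$.
\end{lemma}
\begin{proof}See Appendix \ref{ajump}.\end{proof}

\subsection{The critical dimension for uniform points}
Let $c_*\approx0.38647$ be the positive root of
\begin{equation}\label{ecstar}
c^4+4c^3+5c^2=1 .
\end{equation}
Put $\beta(c)=(1-c)/(1+2c)$ and $\beta_*=\beta(c_*)\approx0.346$. Define
\begin{align}
n_*&=\frac{2}{-\log(1-c_*^2)}\Big(\log N-\frac{1-\beta_*}{1-2\beta_*}\log\log N\Big)\approx12.36\log N-26.26\log\log N,\label{enstar}\\
\kappa&=\Gamma(3+2\beta_*)\Big(2^{-4-2\beta_*}+\sum_{k\ge3}k^{-3-2\beta_*}\Big)\approx0.28 .\label{ekappa}
\end{align}

\begin{lemma}\label{llens}
Let $\rho=\sqrt N\,\tau(1/N)$ and $c_N=c(1/N)$.
\begin{itemize}
\item[(a)] For all $n\ge2$ and $v\in(0,1)$, $\tau(v)\ge2^{1-n}$.
\item[(b)] If $n\ge13\log N$, then $\tau(v)=O(N^{-1/2-\delta})$.
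\item[(c)] If $0.7\log N\le n\le13\log N$, then $c_N$ stays in a compact subset of $(0,1)$. The ratio $\tau(v)/\tau(1/N)$ is $O(1+s)$, and it equals $s^{\beta(c_N)}+o(1)$ for fixed $s$.
\item[(d)] $\rho\to0$ if and only if $n-n_*\to+\infty$, and $\rho\to\infty$ if and only if $n-n_*\to-\infty$. If $\rho\asymp1$, then $c_N\to c_*$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{alens}.\end{proof}

\begin{theorem}\label{tuniform}
Let all $N$ points be uniform on $\mathbb{S}^{n-1}$, where $n=n(N)\ge2$ is arbitrary. Then
\begin{equation}\label{euniform}
\tv(\q,\q^*)=\Psi\big(\sqrt{\kappa N}\,\tau(1/N)\big)+o(1).
\end{equation}
The distance tends to $0$ if and only if $n-n_*\to+\infty$. It tends to $1$ if and only if $n-n_*\to-\infty$.
\end{theorem}
\begin{proof}
By Lemma \ref{llens}(d) it suffices to prove \eqref{euniform}. Passing to subsequences, we may assume that $\rho$ converges in $[0,\infty]$, that $c_N$ converges, and that $n$ stays in one of three ranges.

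\emph{The range $n\ge13\log N$.} Lemmas \ref{lmean}(a) and \ref{llens}(b) give $\sqrt N\vartheta_a=O(N^{-\delta})$. By Theorem \ref{tmarkov} and Lemma \ref{llan}, both sides of \eqref{euniform} tend to $0$.

\emph{The range $0.7\log N\le n\le13\log N$.} Lemmas \ref{lmean}(a) and \ref{llens}(c) give $\sqrt N\vartheta_a=O((\rho+N^{-1/2})(1+s)^2)$. If $\rho\to0$, we conclude as before. Otherwise let $\beta=\lim\beta(c_N)$. Lemma \ref{llan} applies with $\psi_2=s^{1+\beta}$ and $\psi_1=-s^{1+\beta}/(e^s-1)$, so that
\[
I=\int_0^\infty s^{2+2\beta}\Big(\frac{e^{-2s}}2+\frac{e^{-3s}}{1-e^{-s}}\Big)ds .
\]
By Theorem \ref{tmarkov}, $\tv(\q,\q^*)=\Psi(\rho\sqrt I)+o(1)$. If $\rho\to\infty$, both sides of \eqref{euniform} tend to $1$. If $\rho\asymp1$, then $\beta=\beta_*$, and expanding the geometric series gives $I=\kappa$.

\emph{The range $n\le0.7\log N$.} Here $\tau\ge\tau_0:=2^{1-n}\ge N^{-0.49}$, so the right side of \eqref{euniform} tends to $1$. We show that the number $R$ of ties separates the two models. Conditioning on the level of a pair gives
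\[
\E R=\binom N2\int_0^1(1-2v+v\tau(v))^{N-2}dv\ge\frac{N}{4-2\tau_0}\ge\frac N4+\frac{N\tau_0}8 .
\]
Let $k_i$ be the number of points whose nearest neighbour is $i$, so $\E k_i=1$. If $i$ is the nearest neighbour of two given points, then the larger of their two nearest neighbour balls avoids the other $N-3$ points. With $U,U'$ independent and uniform on $(0,1)$, it follows that
\[
\E k_i(k_i-1)\le(N-1)(N-2)\,\E(1-\max(U,U'))^{N-3}=2 .
\]
Let $R_i$ count the ties after point $i$ is deleted. The deletion destroys at most one tie, and each new tie contains a point whose nearest neighbour was $i$. Thus $|R-R_i|\le1+k_i$. The Efron--Stein inequality gives $\var R\le\sum_i\E(R-R_i)^2\le6N$.

In the independent model, a pair is tied when its angle is the least of the $2N-3$ angles that meet it. This has probability $1/(2N-3)$. Two disjoint pairs are both tied with probability $2/((4N-10)(2N-3))$, and two overlapping pairs never are. The number of ties therefore has mean $N/4+O(1)$ and variance $O(N)$. The two means differ by at least $N^{0.51}/8-O(1)$, and Chebyshev's inequality finishes the proof.
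\end{proof}

\begin{remark}
Join two points when their angle has level at most $1/N$. The expected number of triangles is $3\binom N3\int_0^{1/N}v\tau(v)\,dv$. For $n=n_*+O(1)$ this has order $\sqrt N$, against $O(1)$ in the independent model. The scores thus lose the geometry while the small angles that determine them are still strongly dependent.
\end{remark}

\subsection{Impact of the inliers}
Write $\mathrm{Li}_3(\gamma)=\sum_{k\ge1}\gamma^k/k^3$.

\begin{theorem}\label{tmixed}
In Case B,
\[
\tv(\q_\cO,\q^*_\cO)=\Psi\Big(\sqrt{8\,\mathrm{Li}_3(\gamma)}\,(1-\gamma)^2\Big(\frac1r-\frac1n\Big)\sqrt N\log^2N\Big)+o(1).
\]
The same formula holds if $\q^*_\cO$ is replaced by the scores of $N_\cO$ given points among $N$ uniform points.
\end{theorem}
\begin{proof}
By Theorem \ref{tmarkov} we may replace $M$ by $M^\vartheta$. Pass to a subsequence along which $\rho=\sqrt N\chi$ converges in $[0,\infty]$. If $\rho\to0$, apply Lemma \ref{lmean}(b) and the first part of Lemma \ref{llan} with $\rho+N^{-1/2}$. Otherwise the second part applies with $\psi_1=-(1-\gamma)^2s/(1-\gamma e^{-s})$ and $\psi_2=0$. Then
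\[
I=(1-\gamma)^4\int_0^\infty\frac{s^2\gamma e^{-s}}{1-\gamma e^{-s}}\,ds=2(1-\gamma)^4\,\mathrm{Li}_3(\gamma),
\]
which gives the formula. The last claim follows from Theorem \ref{tuniform}, since $n\ge N^\eta$.
\end{proof}

\begin{remark}
Remark 2 of \cite{roma} observes that a single angle at an outlier has the same law as in a data set of uniform points. By Theorem \ref{tmixed}, in Case B this extends to the outlier scores jointly if and only if $(1/r-1/n)\sqrt N\log^2N\to0$. For $r\le n/2$ the condition reads $r\gg\sqrt N\log^2N$. Below that rank, the outlier scores alone reveal that the other points lie in a proper subspace. Guarantees that use only a union bound over single angles are unaffected.
\end{remark}

We can also describe all $N$ scores together.

\begin{corollary}
In Case B, suppose that $r\le(1/2-\eta)n$. Up to $o(1)$ in total variation, the inlier and outlier score vectors are independent. The first follows the independent model for $N_\cI$ points in dimension $r$, and the second follows the chain $M^\vartheta$.
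\end{corollary}
\begin{proof}
Let $z^2=(4+\eta)n^{-1}\log N$. By \eqref{etail}, the probability that some pair involving an outlier has $|x_i^Tx_j|\ge z$ is at most $N^2e^{-(n-2)z^2/2}\to0$. By the Gaussian comparison in the proof of Lemma \ref{lprobe}, two inliers satisfy this inequality with probability $N^{-(2+\eta/2)r/n+o(1)}\ge N^{-1+\eta}$. Given $x_i$, these events are independent over $j$. So, with probability tending to one, every inlier has an inlier as its nearest neighbour. The inlier scores then equal the scores computed within $\X_\cI$. Apply Theorem \ref{tmarkov}, and then Theorem \ref{tuniform} inside $\cU$.
\end{proof}

\section{Conclusion and future research}
We have determined when the dependence between angles affects minimum angle scores. For uniform points it stops mattering at dimension $n_*+O(1)$. With a constant fraction of inliers it can persist up to rank of order $\sqrt N\log^2N$. In both settings its whole effect is a deterministic change in two jump rates. The results are asymptotic, and we make no claim about their accuracy at moderate $N$. They do not cover mixed data of subpolynomial rank. We also leave open whether $n_*$ remains the threshold when the identity of each nearest neighbour is revealed along with the score.

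\appendices
\section{The lens, and proof of Lemma \ref{llens}}\label{alens}
Let $n\ge4$ and $p=(n-2)/2$. The projection of a uniform point on a plane has a uniform direction and an independent length, which exceeds $z$ with probability $(1-z^2)^p$. As in Craig's formula for Gaussian tails \cite{craig}, put
\[
g(\alpha)=(1-c^2\sec^2\alpha)_+^p,\qquad G(\alpha)=\frac2\pi\int_\alpha^{\pi/2}g .
\]
A point lies in two balls exactly when it lies in the one whose centre is farther from it. Integrating over directions in the plane of the two centres gives
\begin{equation}\label{ecraig}
v=G(0),\qquad\omega(\phi)=G(\phi/2)+G(\pi/2-\phi/2).
\end{equation}
In particular,
\begin{equation}\label{etail}
\tfrac12(1-2c^2)_+^p\le v\le(1-c^2)^p .
\end{equation}
Define
\[
A(c)=-\log(1-c^2),\qquad D(c)=-\log\Big(1-\frac{c^2}{(1+c)^2}\Big),\qquad\varepsilon(v)=e^{-pD(c)} .
\]
Then $g(0)=e^{-pA}$, $g(t/2)=e^{-p(A+D)}$ and $D'/A'=\beta(c)\in(0,1)$. The function $\varepsilon$ increases with $v$.

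\begin{lemma}\label{leps}
The function $\omega$ is nonincreasing on $[0,\pi/2]$, and $\tau(v)\le2\varepsilon(v)$ for all $v\in(0,1)$. If $n\ge\eta\log N$, then $\varepsilon(v_1)=O(N^{-\delta})$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{ecraig}, because $g$ is nonincreasing. The function $g$ is also log-concave, so $g(\alpha+t/2)\le g(\alpha)g(t/2)/g(0)$. Hence $\omega(t)\le2G(t/2)\le2v\varepsilon$. For the last claim use $D\ge c^2/4$. If $c\ge1/2$, then $pD\ge p/16$. If $c<1/2$, then \eqref{etail} gives $2v_1\ge e^{-4pc^2}$, so $pD\ge\frac1{16}\log(1/(2v_1))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{llens}}]
(a) The lens contains the ball of radius $t/2$ about the midpoint of the two centres. The density of $F$ is proportional to $\sin^{n-2}$, and $\sin(\alpha/2)\ge\frac12\sin\alpha$. So $F(t/2)\ge2^{1-n}F(t)$.

(b) The sign of $2D-A$ is that of
\begin{equation}\label{esign}
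(1-c)(1+c)^5-(1+2c)^2=c^2(1-5c^2-4c^3-c^4),
\end{equation}
which is positive on $(0,c_*)$ and negative on $(c_*,1)$. Take $v=v_1$. By \eqref{etail}, $A(c)\le p^{-1}\log N\le2/13+o(1)$, while $A(c_*)>0.16>2/13$. Since $D/A\to1$ as $c\to0$, it follows that $D\ge(1/2+\delta)A$.

Next, $g(\alpha)=e^{-pA}(1-\cot^2t\tan^2\alpha)_+^p$ with $p\cot^2t=O(\log N)$. Integrating over $\alpha\le1/\log N$ gives $e^{-pA}\le2v_1\log N$ for large $N$. Thus $\varepsilon(v_1)\le(2v_1\log N)^{1/2+\delta}$, and Lemma \ref{leps} applies.

(c) By \eqref{etail}, $c(v)$ stays in a compact subset of $(0,1)$ for $v\in[v_0,v_1]$. Laplace's method gives, uniformly,
\[
G(0)\sim\frac{\tan t}{\sqrt{\pi p}}\,e^{-pA},\qquad G(t/2)\sim\frac{2g(t/2)}{\pi|(\log g)'(t/2)|}=\frac{(1+2c)\sin t}{2\pi pc^2}\,e^{-p(A+D)} .
\]
The term $G(\pi/2-t/2)$ is exponentially smaller than $G(t/2)$. Therefore
\begin{equation}\label{elaplace}
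v\sim\frac{\tan t}{\sqrt{\pi p}}\,e^{-pA(c)},\qquad\tau(v)\sim\frac{1+2c}{2c\sqrt{\pi p}}\,e^{-pD(c)} .
\end{equation}
The first relation gives $p(A(c_N)-A(c))=\log s+O(1)$. For fixed $s$ this forces $c-c_N\to0$, and the error then improves to $o(1)$. Both claims about the ratio follow from the second relation, Cauchy's mean value theorem and $D'/A'=\beta$.

(d) By (a) and (b), only the range in (c) needs attention. Put $L=\log N$ and $A_*=A(c_*)$, and evaluate $A$ and $D$ at $c_N$. By \eqref{elaplace},
\[
pA=L-\tfrac12\log L+O(1),\qquad\log\rho^2=p(A-2D)-\tfrac12\log L+O(1).
\]
Suppose that $c_N$ stays away from $c_*$. By \eqref{esign}, both $\log\rho^2$ and $n_*-n$ then have order $L$ and the sign of $c_N-c_*$.

Suppose instead that $c_N\to c_*$, and put $u=p(A-A_*)=o(p)$. By \eqref{enstar} and Taylor's formula,
\[
u=\frac{\log L}{2(1-2\beta_*)}+\frac{A_*}2(n_*-n)+O(1),\qquad p(A-2D)=(1-2\beta_*)u+O(u^2/p).
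\]
Hence $\log\rho^2=\big(\tfrac12(1-2\beta_*)A_*+o(1)\big)(n_*-n)+O(1)$. Since $\beta_*<1/2$, the claims follow by considering subsequences.
\end{proof}

\section{Proofs of Lemmas \ref{lvar} and \ref{lmean}}\label{amoments}
Let $\mu_l\in\{\mu,\mu_\cU\}$ be the law of $x_l$. A \emph{probe of order $m$} at an index $j$ consists of $x\sim\mu_j$, a point $y$ drawn from $\pi_x$ or from $\bar\pi_x$, and the set
\[
W=B(y)\quad(m=1),\qquad W=B(x)\cup B(y)\quad(m=2).
\]
Order $2$ is allowed only for $j\in\cO$. Let $(x',y',W')$ be an independent probe of the same order at an index $k$. Let $y''$ be drawn from $\pi_x$ or $\bar\pi_x$, independently of $y$ given $x$. We write $\xi$ for one coordinate of a uniform point on $\mathbb{S}^{n-2}$. By \eqref{etail}, $\PP(|\xi|\ge z)\le(1-z^2)^{p-1/2}$.

\begin{lemma}\label{lprobe}
In Cases A and B, for every $l$ and all choices between $\pi$ and $\bar\pi$:
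\begin{itemize}
\item[(i)] $\mu_l(W)=mv(1+O(N^{-\delta}))$ w.o.p.;
\item[(ii)] $\E\mu_l(W\cap W')=m^2v^2(1+O(N^{-\delta}))$ and $\E[\mu_l(W\cap W')^2]=O(v^3N^{-\delta})$;
\item[(iii)] $\E\mu_l(B(y)\cap B(y''))=O(vN^{-\delta})$;
\item[(iv)] $\PP(x'\in B(y),\ x\in B(y'))=O(vN^{-\delta})$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Case A.} Since $\phi(x,y)\ge t$, Lemma \ref{leps} gives (i).

By rotation invariance, $\PP(z\in W)$ does not depend on $z$. So $\E\mu(W\cap W')=\E\mu(W)\,\E\mu(W')$, which is the first part of (ii). The second moment is at most $16\E\omega(\phi)^2$, where $\phi$ is the angle between independent uniform points. Here $\E\omega(\phi)=v^2$. Also $\E[\omega(\phi);\phi\le t]$ is the probability that all three sides of a random triangle have level at most $v$. Conditioning on the longest side shows that this equals $3\int_0^vu\tau(u)\,du\le3v^2\varepsilon(v)$. Splitting at $\phi=t$, we get
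\[
\E\omega(\phi)^2\le2v\varepsilon\cdot v^2+v\cdot3v^2\varepsilon=5v^3\varepsilon .
\]

In (iii), if either point is drawn from $\bar\pi_x$, the mean is at most $v^2/(1-v)$. Otherwise $y^Ty''$ has the law of $c^2+(1-c^2)\xi$. The event $\phi(y,y'')\le t$ then requires $|\xi|\ge c/(1+c)$, which has probability at most $2\varepsilon$. The mean is thus at most $4v\varepsilon$.

In (iv), call the two chosen kernels $\pi^1$ and $\pi^2$. The probability is $\E[\pi^1_x(B(x'))\,\pi^2_{x'}(B(x))]$. The second moment of each factor is an expectation of the form (iii), so Cauchy--Schwarz gives (iv).

\emph{Case B.} By \eqref{etail}, $nc^2=O(\log N)$. Let $z_1,\dots,z_b$ be one of the lists $(y,y')$, $(y,y'')$ or, if $m=2$, $(x,y,x',y')$. Let $P$ be the projection on $\cU$ or the identity, according as $\mu_l=\mu_\cU$ or $\mu_l=\mu$, and let $d$ be its rank. We claim that w.o.p.\ the Gram matrix $\Sigma$ of the vectors $\sqrt{n/d}\,Pz_i$ is within $O(r^{-1/4})$ of the identity.

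For independent uniform vectors this follows by writing them as normalized Gaussians and applying Bernstein's inequality. A draw from $\bar\pi_x$ is a fresh uniform vector conditioned on an event of probability $1-v$, which preserves overwhelming probability. A draw from $\pi_x$ can be built from a fresh uniform vector $z$, by taking $e$ to be its normalized projection on $x^\perp$. Since $|x^Tz|\le r^{1/4}n^{-1/2}$ w.o.p., the result is within $O(r^{1/4}n^{-1/2})$ of $z$. After scaling by $\sqrt{n/d}$ this error is $O(r^{-1/4})$, and the claim follows.

Fix such a list and let $z\sim\mu_l$. The vector $(\sqrt n\,z^Tz_i)_{i\le b}$ has density
\[
(1+O(1/d))\,(2\pi)^{-b/2}(\det\Sigma)^{-1/2}\big(1-u^T\Sigma^{-1}u/d\big)_+^{(d-b-2)/2}.
\]
On $\|u\|\le\log N$ this is $1+O(N^{-\delta})$ times the standard Gaussian density. Both laws have negligible mass elsewhere. The same comparison for a single vector, with $d=n$, shows that a standard Gaussian exceeds $c\sqrt n$ in absolute value with probability $v(1+O(N^{-\delta}))$. In particular,
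\begin{equation}\label{enc}
nc^2\sim2\log(1/v).
\end{equation}
So, w.o.p., each union or intersection formed from the balls $B(z_i)$ has the $\mu_l$-measure it would have for independent events of probability $v$, up to a factor $1+O(N^{-\delta})$. This proves (i)--(iii). It also shows that the intersection of two of these balls has measure $O(v^2)$ w.o.p.

For (iv), note that $|x^Tx'|\le1/2$ w.o.p. On that event $\pi_{x'}(B(x))\le\PP(|\xi|\ge c/2)=O(N^{-\delta})$ by \eqref{enc}. Also $\bar\pi_{x'}(B(x))\le2v$ always. Finally, $\PP(x'\in B(y))=\E\mu_k(B(y))=O(v)$ by (i). Together these give (iv).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lvar}}]
Put $T_1=S_1+S_2$ and $T_2=S_2$, and likewise with bars. It suffices to prove the two bounds for $T_m$ and $\bar T_m$ with the factor $e^{-ms}$.

We have $T_m=\sum_jX_j$, where $j$ runs over $\cK$ for $m=1$ and over $\cK\cap\cO$ for $m=2$. Here $X_j$ is the probability, over $y\sim\pi_{x_j}$, that the set $W$ of order $m$ built on $(x_j,y)$ contains no $x_l$ with $l\in\cK\setminus\{j\}$. Similarly $\bar T_m=\sum_j\bar X_j$. Let each of $X^\bullet$ and $X^\circ$ stand for either $X$ or $\bar X$. We show that, for all four choices and $j\neq k$,
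\begin{align}
\E X_j^\bullet X_j^\circ&=e^{-(m+1)s}+O(N^{-\delta}e^{-ms}),\label{ediag}\\
\cov(X_j^\bullet,X_k^\circ)&=(m-1)ve^{-2ms}+O(vN^{-\delta}e^{-ms}).\label{eoff}
\end{align}
Summation then gives $\var\bar T_m=O(Ne^{-ms})$. The main terms do not depend on the choices, so they cancel for $X_j-\bar X_j$. This gives $\var(T_m-\bar T_m)=O(N^{1-\delta}e^{-ms})$.

All variables below are polynomially bounded, and $ve^{-ms}\ge N^{-7}$. We may therefore discard the event on which Lemma \ref{lprobe}(i) fails.

\emph{Proof of \eqref{ediag}.} Let $W''$ be the set built on $(x,y'')$. The left side is $\E\prod_{l\ne j}(1-\mu_l(W\cup W''))$. By (i), which for $m=2$ also applies to the ball about the uniform point $x$,
\[
\mu_l(W\cup W'')=(m+1)v(1+O(N^{-\delta}))+O\big(\mu_l(B(y)\cap B(y''))\big).
\]
The product equals $(1+O(Nv^2))\exp(-\sum_l\mu_l(W\cup W''))$. The sum is at least $ms-o(1)$, and on that range $e^{-u}$ has Lipschitz constant $O(e^{-ms})$. Now (iii) gives \eqref{ediag}.

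\emph{Proof of \eqref{eoff}.} Write $w_l=\mu_l(W)$, $w'_l=\mu_l(W')$ and $d_l=\mu_l(W\cap W')-w_lw'_l$. With products and sums over $l\in\cK\setminus\{j,k\}$, put
\[
\Pi(\theta)=\prod_l\big((1-w_l)(1-w_l')+\theta d_l\big),\qquad Q=\sum_l|d_l| .
\]
Note that $\Pi(1)=\prod_l(1-\mu_l(W\cup W'))$. Let $J$ be the indicator of $\{x'\notin W,\ x\notin W'\}$, and let $J_0=(1-w_k)(1-w'_j)$. Integrating out the other points gives the exact identity
\begin{equation}\label{esplit}
\cov(X_j^\bullet,X_k^\circ)=\E[(J-J_0)\Pi(0)]+\E[J(\Pi(1)-\Pi(0))].
\end{equation}

In the first term, $\Pi(0)=e^{-2ms}(1+O(N^{-\delta}))$ and $\E|J-J_0|=O(v)$ by (i). Since $\PP(x'\in W)=\E w_k$ and $\PP(x\in W')=\E w'_j$,
\[
\E(J-J_0)=\PP(x'\in W,\ x\in W')-\E w_kw'_j=(m-1)v+O(vN^{-\delta}).
\]
Indeed, for $m=1$ the event is the one in (iv), and for $m=2$ it is the union of that event with $\{x'\in B(x)\}$. The first term of \eqref{esplit} is thus $(m-1)ve^{-2ms}+O(vN^{-\delta}e^{-2ms})$.

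In the second term, each factor of $\Pi(\theta)$ lies in $[0,1-w_l]$ for $\theta\in[0,1]$. Hence $\Pi''(\theta)=O(e^{-ms}Q^2)$, and Taylor's formula gives
\[
\Pi(1)-\Pi(0)=e^{-2ms}\Big(\sum_ld_l+O(N^{-\delta}Q)\Big)+O(e^{-ms}Q^2).
\]
By (i), (ii) and $Nv\le2\log N$,
\[
\E\sum_ld_l=O(vN^{-\delta}),\qquad\E Q=O(v\log N),\qquad\E Q^2=O(vN^{-\delta}).
\]
Moreover $\E[(1-J)Q]\le(\PP(J=0)\,\E Q^2)^{1/2}=O(vN^{-\delta})$. The second term of \eqref{esplit} is therefore $O(vN^{-\delta}e^{-ms})$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lmean}}]
\emph{Case A.} We have exactly
\begin{gather*}
\E T_1=\E\bar T_1=(N-1)(1-v)^{N-2},\\
\E S_2=(N-1)(1-2v+v\tau)^{N-2},\qquad\E\bar S_2=(N-1)\,\E(1-2v+\omega)^{N-2}.
\end{gather*}
In the last expression $\omega=\omega(\phi(x,y))$ with $y\sim\bar\pi_x$. So $\omega\le v\tau=O(vN^{-\delta})$ and $\E\omega\le v^2/(1-v)$. It follows that
\[
\E\bar S_2=(N-1)(1-2v)^{N-2}(1+O(s^2/N)),
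\]
which gives the claims for $\E\bar S_2$ and $\vartheta_2$. Next,
\[
\E\bar S_1=(N-1)(1-v)^{N-2}\,\E\Big[1-\Big(1-\frac{v-\omega}{1-v}\Big)^{N-2}\Big]\sim Ne^{-s}(1-e^{-s}).
\]
The equality $\E T_1=\E\bar T_1$ says that $\vartheta_1\E\bar S_1=-\vartheta_2\E\bar S_2$. This proves (a), and Lemma \ref{leps} gives $\vartheta_a=O(N^{-\delta})$.

\emph{Case B.} Lemma \ref{lprobe}(i) gives $\E\bar T_1\sim Ne^{-s}$ and $\E\bar T_2\sim\gamma Ne^{-2s}$. As $\gamma$ stays away from $1$, the claims for $\E\bar S_a$ follow.

For $y\sim\mu$, write the squared length of its projection on $\cU$ as $(r/n)(1+\Xi)$. The beta distribution gives
\[
\E\Xi=0,\qquad\var\Xi=\frac{2n}{n+2}\Big(\frac1r-\frac1n\Big),
\]
and $|\Xi|\le r^{-1/4}$ w.o.p. Put $w=w(y)=\mu_\cU(B(y))$, $\dot w=\partial w/\partial v$ and $\Lambda=\log(1/v)$. Let $f_d(z)\propto(1-z^2)_+^{(d-3)/2}$ be the density of the absolute value of one coordinate on $\mathbb{S}^{d-1}$. With $z=c\sqrt{n/(r(1+\Xi))}$,
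\[
w=\int_z^\infty f_r,\qquad\dot w=\frac{zf_r(z)}{cf_n(c)} .
\]
For $|\Xi|\le r^{-1/4}$, the Gaussian comparison, Mills' ratio and \eqref{enc} give $w=v(1+O(N^{-\delta}))$, $rz^2\sim2\Lambda$ and $zf_r(z)\sim cf_n(c)\sim2\Lambda v$. On this range, therefore,
\begin{equation}\label{ederiv}
\frac{\partial w}{\partial\Xi}=\frac{zf_r(z)}{2(1+\Xi)}\sim\Lambda v,\qquad
\frac{\partial\dot w}{\partial\Xi}=\frac{\dot w}{2(1+\Xi)}\Big(\frac{(r-3)z^2}{1-z^2}-1\Big)\sim\Lambda .
\end{equation}
As $f_r$ is a nonincreasing density, $zf_r(z)\le1$, and so $0\le\dot w\le N^3$ for every $\Xi$. Values of $\Xi$ outside the range thus contribute negligibly below.

For an outlier $j$, the probe point $y$ has law $\mu$ under both kernels, so $\E Y_j=\E\bar Y_j$. For an inlier $j$, the density of $y$ with respect to $\mu$ is $(1-w)/(1-v)$ under $\bar\pi$ and $\dot w$ under $\pi$. To see the latter, note that the integral of $\pi_x$ over levels up to $v$ is $\mu$ restricted to $B(x)$, average over $x\sim\mu_\cU$, and differentiate. Both densities have mean one, so
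\[
\E T_1-\E\bar T_1=N_\cI(1-v)^{N_\cO-1}\cov\Big((1-w)^{N_\cI-1},\ \dot w-\frac{1-w}{1-v}\Big).
\]
By \eqref{ederiv}, the derivatives in $\Xi$ of the two arguments are asymptotic to $-(1-\gamma)s\Lambda e^{-(1-\gamma)s}$ and to $\Lambda$. Write the covariance as half the mean product of increments between two independent copies of $\Xi$, and apply the mean value theorem. Up to a negligible term,
\begin{equation}\label{etotal}
\frac{\E T_1}{\E\bar T_1}-1=-(1+o(1))(1-\gamma)^2s\Lambda^2\var\Xi .
\end{equation}

We turn to $\vartheta_2$. Put $h=e^{-N_\cI w}$, so that $h\sim e^{-(1-\gamma)s}$ w.o.p. For a probe of order $2$, w.o.p.\ $\mu(W)=2v+O(v^2)$ and $\mu_\cU(W)=w(x)+w(y)+O(v^2)$. Hence $\E S_2$ and $\E\bar S_2$ both equal
\[
(N_\cO-1)\,e^{-2\gamma s}\,\E[h(x)h(y)]\,\big(1+O((1+s^2)/N)\big),
\]
with $y$ drawn from the corresponding kernel. Under $\bar\pi$, $\E[h(x)h(y)]=(\E h)^2(1+O(v))$.

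Under $\pi$ we use the Funk--Hecke theorem and Laplace's integral for Gegenbauer polynomials \cite{muller}. They state that averaging over $cx+\sqrt{1-c^2}\,e$ multiplies spherical harmonics of degree $k$ by $\E(c+\mathrm{i}\sqrt{1-c^2}\,\xi)^k$. For every $k\ge1$ this has modulus at most $(c^2+1/(n-1))^{1/2}=o(1)$. Thus $\E[h(x)h(y)]=(\E h)^2+o(\var h)$. By \eqref{ederiv}, $\var h=O((\E h)^2s^2\Lambda^2\var\Xi)$ up to a negligible term. Therefore
\begin{equation}\label{etie}
\vartheta_2=o(s^2\Lambda^2\var\Xi)+O((1+s^2)/N).
\end{equation}
Finally, $\vartheta_1\E\bar S_1=\E T_1-\E\bar T_1-\vartheta_2\E\bar S_2$. We always have $\Lambda\le3\log N$, and $\Lambda\sim\log N$ for fixed $s$. So \eqref{etotal} and \eqref{etie} prove (b). Since $r\ge N^\eta$, they also give $\vartheta_a=O(N^{-\delta})$.
\end{proof}

\section{Proofs of Lemmas \ref{lcomp} and \ref{llan}}\label{ajump}
\begin{proof}[\textbf{Proof of Lemma \ref{lcomp}}]
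Let $H(v)$ be a bounded measurable function of $v$, of $\X_\cI$ and of the path strictly before $v$. Let $H^\circ(v)$ be its value on the path $1+|\cA_2(\cdot)|$. With levels restricted to $[0,v_1]$, we claim that in the true model
\begin{align}
\E\sum_{\text{jumps of size }a}H(v)&=\frac{N_\cO}a\int\E[H^\circ S_a]\,dv,\label{ej1}\\
\E\int H\lambda_a\,dv&=\frac{N_\cO}a\int\E[H^\circ\bar S_a]\,dv .\label{ej2}
\end{align}
Indeed, if the score of the deleted outlier has level at least $v$, then $M=1+|\cA_2|$ before $v$, and so $H=H^\circ$. Condition on the points in $\cK$. The angle from the deleted outlier to $x_j$ has a uniform level. Given that this level is $v$, the point $x_j$ is its nearest neighbour with probability $Y_j$, and the resulting jump has size $a$ exactly when $j\in\cA_a$. Summing over the choice of the deleted outlier counts each such jump $a$ times. This proves \eqref{ej1}.

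For \eqref{ej2}, distribute the rate $\lambda_a$ equally among the surviving outliers. The deleted outlier survives with conditional probability $V$. In that event $M-1=|\cA_2|$ and $N-M=|\cA_1|$, so its share is $|\cA_a|/(a(1-v))$. Now use \eqref{ebar}.

For a pair $H=(H_1,H_2)$ of such functions, it follows that
\[
\mathcal{D}(H):=\sum_a\E\Big[\sum_{\text{jumps of size }a}H_a-\int H_a(1+\vartheta_a)\lambda_a\,dv\Big]=\sum_a\frac{N_\cO}a\int\E[H_a^\circ Z_a]\,dv .
\]

Let $f\in[0,1]$ be a measurable function of $\X_\cI$ and the path on $[0,v_1]$. Given $\X_\cI$ and a path up to $v$, let $u(v)$ be the mean of $f$ when the path is continued with the rates of $M^\vartheta$. Let $H_a(v)\in[-1,1]$ be the change in $u$ that a jump of size $a$ at $v$ would cause, and let it be $0$ if that jump is impossible. Conditioning on the next jump gives the backward equation: between jumps, $u'=-\sum_a(1+\vartheta_a)\lambda_aH_a$. Following $u$ and $u^2$ along the true path, we obtain
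\begin{align*}
\E f(\X_\cI,M)-\E f(\X_\cI,M^\vartheta)&=\mathcal{D}(H),\\
\E u(v_1)^2-\E u(0)^2&=\mathcal{D}(\hat H)+\mathcal{E}.
\end{align*}
Here $\hat H_a=(u(v-)+H_a)^2-u(v-)^2$ satisfies $|\hat H_a|\le2|H_a|$, and by \eqref{ej2}
\[
\mathcal{E}=\sum_a\E\int H_a^2(1+\vartheta_a)\lambda_a\,dv=\sum_a\frac{N_\cO}a\int\E[(H_a^\circ)^2\tilde S_a]\,dv<\infty .
\]
For $|h|\le1$ and $\theta\in(0,1]$, we have $|hZ_a|\le\theta h^2\tilde S_a+\theta^{-1}\min\{Z_a^2/\tilde S_a,|Z_a|\}$. Hence
\[
|\mathcal{D}(H)|\le\theta\mathcal{E}+\Delta/\theta,\qquad|\mathcal{D}(\hat H)|\le2\theta\mathcal{E}+2\Delta/\theta .
\]
We may assume that $\Delta\le1$. The second bound with $\theta=1/4$ gives $\mathcal{E}\le1+\mathcal{E}/2+8\Delta$, so $\mathcal{E}\le18$. Letting $\theta\to\sqrt\Delta$ in the first bound gives $|\mathcal{D}(H)|\le19\sqrt\Delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{llan}}]
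We work under the law of $M^*$ and put $J=\sum_a\int\vartheta_a^2\lambda_a\,dv$. Then
\[
\frac J{\rho^2}=\sum_a\int_0^{2\log N}\Big(\frac{\sqrt N\vartheta_a(s/N)}\rho\Big)^2\frac{\lambda_a}{N^2}\,ds .
\]
The variable $M^*(v)$ is a sum of $N_\cO$ indicators with mean $(1-v)^{N-1}$ and pairwise covariances at most $v$. So $M^*(s/N)/N\to\gamma e^{-s}$ in probability for fixed $s$, and $\E\lambda_a/N^2=O(e^{-s})$. Hence $\E J=O(\rho^2)$. Under the second hypothesis, dominated convergence gives $J/\rho^2\to I$ in $L^1$.

The likelihood ratio $\mathcal{L}$ of $M^\vartheta$ with respect to $M^*$ satisfies
\[
\log\mathcal{L}=\sum_a\Big[\sum_{\text{jumps of size }a}\log(1+\vartheta_a)-\int\vartheta_a\lambda_a\,dv\Big]=\mathcal{M}-\big(\tfrac12+o(1)\big)J .
\]
Here $\mathcal{M}$ is the compensated sum over jumps. It is the terminal value of a martingale whose jumps are uniformly $o(1)$ and whose predictable variation is $(1+o(1))J$. Also $\tv(M^\vartheta,M^*)=\E(1-\mathcal{L})_+$.

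Pass to a subsequence along which $\rho$ converges in $[0,\infty]$. If $\rho\to0$, then $\mathcal{L}\to1$ in probability. If $\rho\to\infty$, then $\E\mathcal{M}^2=O(\rho^2)$ while $J\sim I\rho^2$ in probability, so $\mathcal{L}\to0$ in probability.

In the remaining case $J\to\sigma^2=I\lim\rho^2$ in probability. The martingale central limit theorem \cite{rebolledo} states that martingales with uniformly vanishing jumps, whose predictable variation tends in probability to $\sigma^2$, converge in law to $\mathcal{N}(0,\sigma^2)$. Thus $\log\mathcal{L}$ converges in law to $\mathcal{N}(-\sigma^2/2,\sigma^2)$, and $\E(1-\mathcal{L})_+\to\Phi(\sigma/2)-\Phi(-\sigma/2)=\Psi(\sigma)$.
\end{proof}

\end{document}
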